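# ON THE NUMBER OF BANDWIDTHS IN TWO-STEP KERNEL DENSITY ESTIMATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We find, for every $m$, the exact order of the best worst-case mean integrated squared error of the generalized kernel density estimator with $m$ bandwidths, on Sobolev-type classes that allow jumps and kinks. The kernel is a density satisfying mild tail conditions, and the weights and bandwidths are non-random or computed from an independent pilot sample. For densities of bounded variation and a kernel with mean zero, the best rate of such a two-step method is $n^{-1/2}$ with one bandwidth, $n^{-7/11}$ with two, and the minimax rate $n^{-2/3}$ with three.

## 1. Introduction

A single bandwidth suits a density poorly when its smoothness varies from place to place. We ask how much is gained by each additional bandwidth.

We begin with the estimator. Let $X_1,\dots,X_n$ be independent real random variables with a common density $f$. For a kernel $K$ we write $K_h(x)=h^{-1}K(x/h)$. The norm of $L^2(\mathbb R)$ is denoted by $\|\cdot\|$.

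DEFINITION 1.1. Let $\mathbf h=(h_1,\dots,h_m)$, where $0<h_1\le\dots\le h_m$, and let $\phi_1,\dots,\phi_m$ be nonnegative Borel functions with sum $1$, called *weights*. The *generalized kernel density estimator* is
$$\widehat f_\phi(x)=\frac1n\sum_{i=1}^n\sum_{j=1}^m\phi_j(X_i)K_{h_j}(x-X_i).\tag{1.1}$$

This estimator was studied by Jarnicka **[10]** and earlier, as the filtered kernel estimator, by Marchette, Priebe, Rogers and Solka **[12]**. Its accuracy is measured by $\mathrm{MISE}(\widehat f_\phi)=E\|\widehat f_\phi-f\|^2$.

Put $\mu_k=\int t^kK(t)\,dt$. Let $\kappa=2$ if $\mu_1=0$, and $\kappa=1$ otherwise. When the products $\phi_jf$ have square integrable derivatives of order $\kappa$, the main results of **[10]** (Theorems 3.2 and 3.3, with Corollaries 3.4 and 3.5) give the asymptotic criterion
$$\mathrm{AMISE}(\widehat f_\phi)=\Big(\frac{\mu_\kappa}{\kappa!}\Big)^2\Big\|\sum_jh_j^\kappa(\phi_jf)^{(\kappa)}\Big\|^2+\frac1n\int\Big\|\sum_j\phi_j(y)K_{h_j}\Big\|^2f(y)\,dy.\tag{1.2}$$
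The rate this guarantees is $n^{-2\kappa/(2\kappa+1)}$ whatever $m$ is, and **[10]** recommends $m=2$. Faster rates for variable bandwidths are obtained in **[1]** and **[7]**, under stronger smoothness assumptions.

For rougher densities, two extreme situations are well understood. Estimators with one bandwidth are treated in **[6]** and **[9]**. Like all linear estimators, they lose a power of $n$ on classes of inhomogeneous smoothness **[5]**. On the other hand, pointwise selection among about $\log n$ bandwidths attains the minimax rate up to a logarithmic factor (see **[8]**, and **[11]** for the white noise model). We know of no earlier result describing how the rate depends on $m$.

In this paper we replace (1.2) by a non-asymptotic criterion which needs no derivatives. It bounds the MISE for suitably constructed weights, with a constant independent of $m$. We prove that it gives the exact worst-case order on classes with $s$ derivatives in $L^p$ (Definition 4.1), where $1\le p\le2$ and $1/p\le s\le\kappa$. No condition on the support of $f$ is imposed.

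This order is $n^{-r_m}$, uniformly in $m$, with the exponent given by (4.2). For $s=\kappa$ and $p=2$ it is the rate of **[10]**. For $p<2$ the exponent increases strictly with $m$. When the weights and bandwidths are estimated from an independent pilot sample, the best order is
$$n^{-r_m}+n^{-2s/(2s+1)},$$
and it is attained without knowledge of the class. This determines how many bandwidths the minimax rate requires.

As in the theorems of **[10]**, the weights do not depend on the observations summed in (1.1). We make no claim about weights or bandwidths fitted to those same observations.

Section 2 describes the method, and Section 3 introduces the criterion. In Section 4 we prove the main result, Theorem 4.5. The pilot is constructed in Section 5, and Section 6 returns to the example of **[10]**.

## 2. Outline of the two-step method

Throughout, $K$ is a probability density such that
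$$\mu_2<\infty,\qquad \sup_t\,(1+t^2)K(t)<\infty .\tag{2.1}$$
The Gaussian, Epanechnikov, rectangular and exponential kernels all qualify. Functions are defined at every point. The letters $c,C$ denote positive constants, which in Sections 2 and 3 depend only on $K$.

DEFINITION 2.1. A *two-step estimator with $m$ bandwidths* is an estimator (1.1) whose weights and bandwidths are measurable functions of a pilot sample of size $n$ from $f$, independent of $X_1,\dots,X_n$.

Our two steps are the following.

(1) From the pilot sample we choose a bounded density $f_0$ and the bandwidths.

(2) We split $f_0$ into $m$ nonnegative components, and take their ratios to $f_0$ as the weights.

REMARK 2.2. In **[10]** the components are those of a normal mixture:
$$\phi_j=\frac{\alpha_jf_j}{\sum_k\alpha_kf_k},\qquad \alpha_j>0,\quad f_j\ \text{a normal density}.\tag{2.2}$$
Ours will be obtained from successive smooth minorants. Proposition 4.6 shows that a change of weights is necessary.

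### 2.1. Bias and variance

For non-random weights and bandwidths put
$$Tg=\sum_jK_{h_j}*(\phi_jg),\qquad k_y=\sum_j\phi_j(y)K_{h_j},$$
$$W(f)=\frac1n\int\|k_y\|^2f(y)\,dy,\qquad \Phi_H=\sum_{j:\,h_j\le H}\phi_j .$$

LEMMA 2.3. *Let $f\in L^2$ be a density.*

(a) *$\|Tg\|\le C\|g\|$ for every $g\in L^2$.*

(b) *$\|Tf-f\|^2\le\mathrm{MISE}(\widehat f_\phi)\le\|Tf-f\|^2+W(f)$, and $W(f)\le \mathrm{MISE}(\widehat f_\phi)+C\|f\|^2/n$.*

(c) *For every $H>0$,*
$$\frac c{nH}\int\Phi_H^2f\le W(f)\le C\sum_j\frac1{nh_j}\int\phi_jf .$$

(d) *$\|K_h*g-g\|\le Ch^\kappa\|g^{(\kappa)}\|$ for every bounded smooth $g$.*

PROOF. The adjoint of $T$ is $T^*\psi(y)=\sum_j\phi_j(y)\int\psi(y+h_jt)K(t)\,dt$. By (2.1), $K$ has an integrable, radially decreasing majorant. Hence $|T^*\psi|$ is at most a constant times the Hardy–Littlewood maximal function of $\psi$ (**[15]**, Chapter III, Theorem 2). The maximal operator is bounded on $L^2$, which gives (a).

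We have $E\widehat f_\phi=Tf$, and the integrated variance equals $W(f)-\|Tf\|^2/n$. With (a), this gives (b).

The upper bound in (c) follows from the convexity of $\|\cdot\|^2$. For the lower bound choose $a$ with $\int_{-a}^aK\ge1/2$. Then $\int_{-aH}^{aH}k_y\ge\Phi_H(y)/2$, so $\|k_y\|^2\ge\Phi_H(y)^2/(8aH)$.

Part (d) follows from Taylor's formula and Minkowski's inequality. □

## 3. A criterion without derivatives

For a bounded function $u$ and a bounded open interval $I$, let
$$e(u,I)=\min_{\deg P<\kappa}\ \sup_I|u-P|,$$
where $P$ runs over polynomials. A *packing* is a finite family of disjoint bounded open intervals.

DEFINITION 3.1. For $h>0$ and $0<\eta\le\infty$ put
$$J(u;h,\eta)=\sup\sum_I|I|\min\Big\{\eta\,e(u,I),\ \Big(\frac h{|I|}\Big)^{2\kappa}e(u,I)^2\Big\},$$
the supremum being over packings by intervals of length at least $h$. For $\eta=\infty$, such a minimum always means its second entry. With $\eta_0=\infty$ and $\eta_j=1/(nh_j)$, the *criterion* is
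$$A(u,\mathbf h)=\eta_m^{1/2}+\sum_{j=1}^mJ(u;h_j,\eta_{j-1})^{1/2}.\tag{3.1}$$

Thus a local feature of $u$ is charged either the variance of the smaller bandwidth $h_{j-1}$ or the squared bias of the larger bandwidth $h_j$, whichever is less.

LEMMA 3.2. *The following inequalities hold.*

(a) *$J(u;\lambda h,\eta)\le\lambda^{2\kappa}J(u;h,\eta)$ for $\lambda\ge1$.*

(b) *$J(u\pm v;h,\eta)\le4J(u;h,\eta)+4J(v;h,\eta)$.*

(c) *$J(v;h,\eta)\le h^{2\kappa}\|v^{(\kappa)}\|^2$ if $v^{(\kappa-1)}$ is locally absolutely continuous.*

PROOF. Part (a) is immediate. For (b), use $e(u\pm v,I)\le2\max\{e(u,I),e(v,I)\}$. For (c), Taylor's formula gives $e(v,I)^2\le|I|^{2\kappa-1}\int_I(v^{(\kappa)})^2$. □

The next lemma supplies the components. Its proof uses a partition of Whitney type (see **[15]**, Chapter VI). Measuring one-sided approximation by local oscillations is an idea from **[14]**.

LEMMA 3.3. *There is an absolute constant $C_0$ with the following property. For every bounded Borel function $u\ge0$, every $h>0$ and every $0<\eta\le\infty$, there is a smooth $g$ such that $0\le g\le u$ and*
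$$h^{2\kappa}\|g^{(\kappa)}\|^2+\int\min\{\eta(u-g),(u-g)^2\}\le C_0J(u;h,\eta).\tag{3.2}$$

PROOF. Write $J=J(u;h,\eta)$. Call $I$ *rough* if $|I|\ge h$ and $e(u,I)>\eta(|I|/h)^{2\kappa}$. Rough intervals have bounded lengths, and there are none if $\eta=\infty$. Define
$$d(x)=\max\Big\{h,\ \sup_{I\ \mathrm{rough}}\big(|I|-\operatorname{dist}(x,I)\big)\Big\}.$$
This function is bounded and $1$-Lipschitz. We claim that, for $\eta<\infty$,
$$\eta^2h^{-2\kappa}\int_{\{d>h\}}d^{2\kappa}\le CJ.\tag{3.3}$$
By the Vitali covering lemma there are disjoint rough intervals $U_\nu$ such that every rough $I$ meets some $U_\nu$ with $|I|\le2|U_\nu|$. If $d(x)>h$, some rough $I$ satisfies $|I|-\operatorname{dist}(x,I)>d(x)/2$. For the corresponding $\nu$, both $d(x)$ and $\operatorname{dist}(x,U_\nu)$ are at most $4|U_\nu|$. So the integral in (3.3) is at most $C\sum_\nu|U_\nu|^{2\kappa+1}$. The summand of $J$ belonging to $U_\nu$ is at least $\eta^2h^{-2\kappa}|U_\nu|^{2\kappa+1}$, and (3.3) follows.

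The map $x\mapsto x+d(x)/2$ is an increasing bijection of $\mathbb R$. Iterating it in both directions, we obtain points $x_i$, $i\in\mathbb Z$, with $x_{i+1}=x_i+d_i/2$, where $d_i=d(x_i)$. Then $1/2\le d_{i+1}/d_i\le3/2$, so
$$[x_{i-1},x_{i+1}]\subset I_i':=[x_i-d_i,x_i+d_i].$$
Let $I_i=(x_i-2d_i,x_i+2d_i)$ and $e_i=e(u,I_i)$. The interval $I_i$ is not rough, since otherwise $d(x_i)\ge4d_i$. Thus
$$e_i\le\eta(4d_i/h)^{2\kappa}.\tag{3.4}$$

Put $c_i=d_i(h/d_i)^{2\kappa}e_i^2+d_i\min\{\eta e_i,e_i^2\}$. We show that
$$\sum_ic_i\le CJ.\tag{3.5}$$
If $d_i\le2h$, then $c_i\le2d_ie_i^2$. By (3.4), this is at most a constant times the summand of $J$ belonging to $I_i$. Two such intervals are disjoint when their indices differ by at least $16$, so these indices contribute at most $CJ$.

If $d_i>2h$, then $d\ge d_i/2>h$ on $[x_i,x_{i+1}]$. By (3.4),
$$c_i\le C\eta^2h^{-2\kappa}d_i^{2\kappa+1}\le C\eta^2h^{-2\kappa}\int_{x_i}^{x_{i+1}}d^{2\kappa}.$$
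Now (3.3) completes the proof of (3.5).

Next we find polynomials $Q_i$ of degree less than $\kappa$ such that
$$0\le Q_i\le u\le Q_i+6e_i\quad\text{on }I_i'.\tag{3.6}$$
Let $P_i$ attain $e(u,I_i)$. If $P_i\ge e_i$ on $I_i'$, take $Q_i=P_i-e_i$. Otherwise the affine function $P_i+e_i$ is nonnegative on $I_i$ and smaller than $2e_i$ somewhere on $I_i'$. The maximum on $I_i'$ of an affine function nonnegative on $I_i$ is at most three times its minimum on $I_i'$. Hence $u\le6e_i$ there, and we take $Q_i=0$.

Fix a smooth $\chi:[0,1]\to[0,1]$ equal to $0$ near $0$ and to $1$ near $1$. On $[x_i,x_{i+1}]$ set
$$g(x)=Q_i(x)+\chi\Big(\frac{x-x_i}{x_{i+1}-x_i}\Big)\big(Q_{i+1}(x)-Q_i(x)\big).$$
Then $g$ is smooth and $0\le g\le u$. Let $\bar e_i=\max\{e_i,e_{i+1}\}$. By (3.6), both $u-g$ and $|Q_{i+1}-Q_i|$ are at most $6\bar e_i$ on $[x_i,x_{i+1}]$. Since $Q_{i+1}-Q_i$ is affine, $|g^{(\kappa)}|\le C\bar e_id_i^{-\kappa}$ there. So this interval contributes at most $C(c_i+c_{i+1})$ to the left side of (3.2), and (3.5) finishes the proof. □

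THEOREM 3.4. *For all $n,m,\mathbf h$ and every bounded density $f_0$ there are weights such that, for every density $f\in L^2$,*
$$\mathrm{MISE}(\widehat f_\phi)\le C\big(A(f_0,\mathbf h)^2+\|f-f_0\|^2\big).$$
*The weights do not depend on $f$, and $C$ depends only on $K$.*

PROOF. Assume $A=A(f_0,\mathbf h)<\infty$. Fix $\theta\in(0,1)$ with $2\sqrt{C_0}\,\theta/(1-\theta)\le1/2$.

We first thin out the bandwidths. Keep the index $m$. Having kept $j$, keep next the largest $i$ with $h_i\le\theta h_j$; if there is none, put $i=0$ and stop. In either case $\theta h_j<h_{i+1}\le h_j$, so Lemma 3.2(a) gives
$$J(f_0;h_j,\eta_i)\le\theta^{-2\kappa}J(f_0;h_{i+1},\eta_i).$$
The criterion of the retained bandwidths is therefore at most $\theta^{-\kappa}A$. Giving the others weight zero and renumbering, we may assume that $h_{j-1}\le\theta h_j$ for all $j\ge2$.

Put $u_m=f_0$. For $j=m,\dots,1$, let $g_j$ be the minorant of $u_j$ from Lemma 3.3 with parameters $(h_j,\eta_{j-1})$, and put $u_{j-1}=u_j-g_j$. Define $a_j\ge0$ by
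$$a_j^2=h_j^{2\kappa}\|g_j^{(\kappa)}\|^2+\int\min\{\eta_{j-1}u_{j-1},u_{j-1}^2\}.$$
Since $u_j=f_0-\sum_{l>j}g_l$, Lemmas 3.2 and 3.3 yield
$$a_j\le2\sqrt{C_0}\Big(J(f_0;h_j,\eta_{j-1})^{1/2}+\sum_{l>j}\theta^{l-j}a_l\Big).$$
All $a_j$ are finite, by downward induction. Summing over $j$ and using the choice of $\theta$, we get
$$\sum_ja_j\le4\sqrt{C_0}\,A.\tag{3.7}$$

For $j<m$ let $B_j=\{g_j>\eta_j\}$. Since $g_j\le u_j$, the definition of $a_{j+1}$ gives
$$\eta_j^2|B_j|\le\eta_j\int_{B_j}g_j\le a_{j+1}^2,\qquad\|g_j\mathbf 1_{B_j^c}\|\le a_{j+1}.\tag{3.8}$$
For $j<m$ define $\phi_j=g_j/f_0$ on $B_j$ and $\phi_j=0$ elsewhere. Let $\phi_m=1-\sum_{j<m}\phi_j$. These are weights, because $\sum_jg_j\le f_0$.

We have $\phi_jf_0=g_j+w_j$, where $w_j=-g_j\mathbf 1_{B_j^c}$ for $j<m$ and $w_m=u_0-\sum_{j<m}w_j$. As $\|u_0\|\le a_1$, (3.8) implies $\sum_j\|w_j\|\le2\sum_ja_j$. By Lemma 2.3(d) and (3.7),
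$$\|Tf_0-f_0\|\le\sum_j\big(\|K_{h_j}*g_j-g_j\|+2\|w_j\|\big)\le CA.$$
Lemma 2.3(a) then gives $\|Tf-f\|\le C(A+\|f-f_0\|)$.

Finally, for $j<m$, (3.8) and the Cauchy–Schwarz inequality give
$$\eta_j\int\phi_jf\le\eta_j\int_{B_j}g_j+\eta_j|B_j|^{1/2}\|f-f_0\|\le a_{j+1}^2+a_{j+1}\|f-f_0\|.$$
For $j=m$ the left side is at most $\eta_m\le A^2$. Hence $W(f)\le C(A^2+A\|f-f_0\|)$ by Lemma 2.3(c), and Lemma 2.3(b) applies. □

REMARK 3.5. If $f^{(\kappa)}\in L^2$, then $A(f,\mathbf h)\le(nh_m)^{-1/2}+\|f^{(\kappa)}\|\sum_jh_j^\kappa$ by Lemma 3.2(c). We thus recover the rate given by (1.2), though not its constant.

## 4. Dependence of the rate on the number of bandwidths

Fix
$$1\le p\le2,\qquad 1/p\le s\le\kappa,\qquad L>0,\qquad \sigma=s-1/p.$$
From now on constants may depend on $K,s,p,L$. They do not depend on $n$ or, unless stated otherwise, on $m$.

DEFINITION 4.1. The class $\mathcal F=\mathcal F(s,p,L)$ consists of the densities $f$ on $\mathbb R$ for which
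$$V(f):=\sup_{\text{packings}}\Big(\sum_I\big(|I|^{-\sigma}e(f,I)\big)^p\Big)^{1/p}\le L.$$

Such seminorms generalize the variations of Jordan, Wiener and F. Riesz; see **[2]**. For integer $s$, Taylor's formula and Hölder's inequality give $V(f)\le\|f^{(s)}\|_{L^p}$. For integer $s$ and $p=1$, $V(f)$ is at most the total variation of $f^{(s-1)}$.

The exponents are defined as follows:
$$\tau=\max\Big\{p,\frac{2\kappa+1}{2\kappa-\sigma}\Big\},\qquad q=\frac{2-\tau}{1+\tau\sigma},\qquad S_m=1+q+\dots+q^{m-1},\tag{4.1}$$
$$r_m=\frac{1+2\sigma}{1+\sigma}\cdot\frac{S_m}{1+S_m}.\tag{4.2}$$
Since $0\le\sigma\le\kappa-1/2$, we have $5/4\le\tau\le2$ and $0\le q\le3/4$. Moreover, $q=0$ exactly when $p=2$. We set $S_0=0$, so that $S_{k+1}=1+qS_k$, and $S_\infty=1/(1-q)$. A direct calculation shows that
$$r_\infty=\frac{\sigma+1/\tau}{1+\sigma}=\min\Big\{\frac s{1+\sigma},\frac{2\kappa}{2\kappa+1}\Big\},\qquad\frac{q^m}{10}\le r_\infty-r_m\le q^m.\tag{4.3}$$

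LEMMA 4.2. (a) *The densities in $\mathcal F$ are uniformly bounded.*

(b) *For $f\in\mathcal F$ and $\eta<\infty$,*
$$J(f;h,\infty)\le L^2h^{1+2\sigma},\qquad J(f;h,\eta)\le L^\tau\eta^{2-\tau}h^{1+\tau\sigma}.$$

(c) *Let $g$ be smooth and vanish outside an interval of length $w$. If $|g|\le a$ and $|g^{(\kappa)}|\le a\ell^{-\kappa}$, where $0<\ell\le w$, then $V(g)\le3a\ell^{-s}w^{1/p}$.*

PROOF. On a unit interval $I$ we have $|f-P|\le L$ for some affine $P$. Then $\int_I|P|\le1+L$, so $\sup_I|P|\le C$. This proves (a).

Let $\tau\le t\le2$, so that $2\kappa(t-1)\ge1+t\sigma$. Using $\min\{x,y\}\le x^{2-t}y^{t-1}$ and $h\le|I|$, we bound each summand of $J$ by
$$\eta^{2-t}h^{1+t\sigma}\big(|I|^{-\sigma}e(f,I)\big)^t.$$
As $t\ge p$, the sum is at most $L^t\eta^{2-t}h^{1+t\sigma}$. The choices $t=2$ and $t=\tau$ give (b).

In (c), $e(g,I)\le a\min\{1,|I|/\ell\}^\kappa\le a\ell^{-s}\min\{|I|,w\}^s$. Since $sp\ge1$, it follows that
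$$\big(|I|^{-\sigma}e(g,I)\big)^p\le a^p\ell^{-sp}\min\{|I|,w\}.$$
The last minima sum to at most $3w$ over the intervals of a packing that meet the support of $g$. □

### 4.1. Densities which need many bandwidths

Reflecting the line if necessary, we assume $\mu_1\ge0$. Fix a smooth density $\beta$ which is positive exactly on $(1/2,1)$.

A *comb* with parameters $(N,\ell,M)$ is a sum of $N$ disjoint bumps
$$\frac M{N\ell}\,\beta\Big(\frac{x-\xi_i}\ell\Big),\qquad i=1,\dots,N.$$
Its mass is $M$. Its *size* $v$, its *energy* $\mathcal E$ and, for a given $R>0$, its *critical bandwidth* $H$ are
$$v=MN^{1/p-1}\ell^{-1-\sigma},\qquad\mathcal E=\frac{M^2}{N\ell},\qquad H=\ell\,(R/\mathcal E)^{1/(2\kappa)}.$$

If $f$ is a finite sum of combs and the gaps between bumps exceed all their parameters $\ell$, then
$$V(f)\le C\sum_{\text{combs}}v.\tag{4.4}$$
Indeed, consider a bump with coefficient $a=M/(N\ell)$. By Lemma 4.2(c), the intervals of a packing that meet only this bump contribute at most $C(a\ell^{-\sigma})^p$ to $V(f)^p$. An interval that meets several bumps is longer than every $\ell$, so it contributes at most $C(a\ell^{-\sigma})^p$ for the highest of them. Each bump meets at most two such intervals. Finally, $N(a\ell^{-\sigma})^p=v^p$.

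The next lemma shows that each comb of large energy forces a bandwidth into a certain range.

LEMMA 4.3. *There is $\varepsilon>0$, depending only on $K$, with the following property. Let $R>0$, and let a density $f$ be a finite sum of combs whose bumps are placed, in any order, sufficiently far apart. The required distance depends only on $K$, $R$ and the parameters of the combs. Suppose that $\|f\|^2\le\varepsilon nR$ and that $\mathrm{MISE}(\widehat f_\phi)\le\varepsilon R$ for some non-random weights and bandwidths. Then, for each comb with $\mathcal E\ge R$:*

(a) *the integral of $\Phi_Hf$ over the support of the comb exceeds $M/2$;*

(b) *some bandwidth lies in $\big(M/(nR),\,H\big]$.*

PROOF. Let $Y$ have density $K$, and let $\psi(x)=\min\{x^2,D^2\}-D^2$. We first choose $D\ge2$ so that
$$E\psi(y+hY)-\psi(y)\ge c\min\{h,1\}^\kappa\qquad(1/2\le y\le1,\ h>0).\tag{4.5}$$
Put $h_*=8\sup K$. For $h\ge h_*$ we have $P(|y+hY|<2)\le1/2$, so the left side is at least $1$. For $h<h_*$ it equals
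$$2yh\mu_1+h^2\mu_2-E\big((y+hY)^2-D^2\big)_+ .$$
The last expectation is at most $4h^2E\big(Y^2\mathbf 1\{|Y|>(D-1)/h_*\}\big)$, which is at most $h^2\mu_2/2$ for large $D$. What remains is at least $h\mu_1+h^2\mu_2/2$, and (4.5) follows.

Fix a comb with $\mathcal E\ge R$. Let $\pi_j$ be the integral of $\phi_jf/M$ over its support, so that $\sum_j\pi_j=1$. Put $\psi_i(x)=\psi((x-\xi_i)/\ell)$ and $\Psi=\sum_i\psi_i$. For large gaps the $\psi_i$ have disjoint supports, so $\|\Psi\|=\|\psi\|\sqrt{N\ell}$.

Suppose the support of each $\psi_i$ is at distance at least $\Delta$ from all bumps of $f$ other than its own. By (2.1), $K_h(x)\le C/|x|$ for all $h$. Hence $|E\psi_i(y+hY)|\le C\ell/\Delta$ whenever $y$ lies in one of those other bumps. Together with (4.5), this gives
$$\begin{aligned}\int(Tf-f)\Psi&=\int f(y)\sum_j\phi_j(y)\big(E\Psi(y+h_jY)-\Psi(y)\big)\,dy\\&\ge cM\sum_j\pi_j\min\{h_j/\ell,1\}^\kappa-\frac{CN\ell}\Delta .\end{aligned}$$
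The left side is at most $\|\psi\|\sqrt{\varepsilon RN\ell}$. Take $\Delta$ so large that $CN\ell/\Delta$ obeys the same bound. Then
$$\sum_j\pi_j\min\{h_j/\ell,1\}^\kappa\le C\sqrt{\varepsilon R/\mathcal E}=C\sqrt\varepsilon\,(H/\ell)^\kappa.$$
Since $H\le\ell$, we get $\sum_{h_j>H}\pi_j\le C\sqrt\varepsilon$. This proves (a) for small $\varepsilon$.

By (a) there is a largest bandwidth $h'\le H$. We have $\Phi_{h'}=\Phi_H$, and $\int\Phi_H^2f\ge M/4$ by the Cauchy–Schwarz inequality. Lemma 2.3(b) and (c) give
$$\frac{cM}{nh'}\le W(f)\le C\varepsilon R.$$
For small $\varepsilon$ this implies $h'>M/(nR)$. □

Given a number $\Lambda>0$, we shall write
$$\delta=(\Lambda/n)^{1/(1+\sigma)},\qquad R=\delta^{1+2\sigma}.\tag{4.6}$$

LEMMA 4.4. *For all $z,b\ge1$ there is a comb with*
$$M=\frac{bz\Lambda}n,\qquad v\le\frac2b,\qquad\mathcal E\ge R,\qquad\frac M{nR}=\frac{bz\delta}\Lambda,\qquad H\le b^2z^q\delta.$$
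*For $z=1$ it consists of one bump.*

PROOF. First let $b=1$, so that $M=z\delta^{1+\sigma}$.

If $\tau=(2\kappa+1)/(2\kappa-\sigma)$, then $q=\frac{2\kappa-1-2\sigma}{2\kappa(1+\sigma)}$. Take $N=1$ and $\ell=\delta z^{1/(1+\sigma)}$. Then $v=1$, $\mathcal E=Rz^{(1+2\sigma)/(1+\sigma)}$ and $H=z^q\delta$.

If $\tau=p$, take $N=\lfloor z^{2-q}\rfloor$ and $\ell=z^q\delta$. Then $\mathcal E=Rz^{2-q}/N\ge R$, so $H\le\ell$. Also $v\le2z^{2/p-1-q(1/p+\sigma)}=2$.

For general $b$, multiply $M$ by $b$ and $\ell$ by $b^2$. This preserves $\mathcal E$, multiplies $H$ by $b^2$ and divides $v$ by $b^{1+2\sigma}$. □

### 4.2. The exact rate

THEOREM 4.5. *Let $K$ satisfy (2.1), and let $1\le p\le2$, $1/p\le s\le\kappa$ and $L>0$. There are positive constants $c,C,n_0$, depending only on $K,s,p,L$, such that for all $n\ge n_0$ and all $m\ge1$,*
$$c\,n^{-r_m}\le\sup_{f\in\mathcal F}\ \inf_{\phi,\mathbf h}\ \mathrm{MISE}(\widehat f_\phi)\le C\,n^{-r_m}.$$
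*The infimum is over all systems of $m$ non-random weights and bandwidths, which may depend on $f$ and $n$. Moreover, there is $\mathbf h$ such that*
$$\sup_{f\in\mathcal F}A(f,\mathbf h)^2\le Cn^{-r_m}.\tag{4.7}$$

PROOF. For the upper bound take $\Lambda=n^{1/(1+S_m)}$ in (4.6). Then $R=n^{-r_m}$. Choose
$$h_j=2^{j-m}\delta\Lambda^{S_j-1},\qquad\text{so that}\qquad\eta_j=2^{m-j}\delta^\sigma\Lambda^{-S_j}\quad(1\le j\le m).$$
We have $\eta_m=R$ and $h_1^{1+2\sigma}\le2^{1-m}R$. For $j\ge2$, the identity $S_j-1=qS_{j-1}$ gives
$$\eta_{j-1}^{2-\tau}h_j^{1+\tau\sigma}=2^{2-\tau}\,2^{-(m-j)(\tau+\tau\sigma-1)}R\le2\cdot2^{-(m-j)/4}R.$$
Lemma 4.2(b) and summation of a geometric series prove (4.7). Theorem 3.4 with $f_0=f$ gives the upper bound.

For the lower bound, fix $b\ge256$ so large that (4.4) guarantees $V(f)\le L$ whenever the sizes sum to at most $5/b$. We shall choose combs of total mass at most $1/2$ and total size at most $4/b$. We put the remaining mass into one bump, so wide that its size is at most $1/b$, and place all bumps far apart. The resulting density $f$ belongs to $\mathcal F$.

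In both cases below $R\ge cn^{-r_m}\ge cn^{-4/5}$. By Lemma 4.2(a), the condition $\|f\|^2\le\varepsilon nR$ therefore holds for $n\ge n_0$. It suffices to derive a contradiction from $\mathrm{MISE}(\widehat f_\phi)\le\varepsilon R$.

Let $n\ge4b^9$ and $\Lambda_0=(n/(4b^9))^{1/(1+S_m)}$.

*Case 1: $\Lambda_0^{q^m}\ge2^{10}$.* Take $\Lambda=\Lambda_0$, so that $R\ge cn^{-r_m}$. For $k=0,\dots,m$ use the comb of Lemma 4.4 with
$$b_k=2^{m-k}b,\qquad z_k=b_k^8\Lambda^{S_k}.$$
The sizes sum to at most $4/b$. The masses $M_k=b_k^9\Lambda^{1+S_k}/n$ satisfy $M_m=1/4$ and $M_k/M_{k+1}=2^9\Lambda^{-q^k}\le1/2$, so they sum to at most $1/2$. Since $q\le3/4$ and $b_{k+1}\ge256$, for $k<m$ we have
$$H_k\le b_k^8\Lambda^{qS_k}\delta\le b_{k+1}^9\Lambda^{S_{k+1}-1}\delta=\frac{M_{k+1}}{nR}.$$
Lemma 4.3(b), applied to each comb, now produces a strictly increasing sequence of $m+1$ bandwidths. This is impossible.

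*Case 2: $\Lambda_0^{q^m}<2^{10}$.* Since $S_m\le4$, we have $q^m\log n\le C$. By (4.3), $n^{-r_\infty}\ge cn^{-r_m}$. Define $\Lambda$ by $(b\Lambda)^{1+S_\infty}=n/2$, so that $R\ge cn^{-r_\infty}$. Use one comb from Lemma 4.4, with $z=(b\Lambda)^{S_\infty}$. Its mass is $1/2$. As $z^{1-q}=b\Lambda$,
$$H\le b^2z^q\delta=\frac{bz\delta}\Lambda=\frac M{nR}.$$
The interval in Lemma 4.3(b) is empty, which is again a contradiction. □

For $p<2$, each additional bandwidth thus improves the exponent. Normal mixture weights cannot deliver this improvement.

PROPOSITION 4.6. *Fix $m$. If the infimum in Theorem 4.5 is restricted to weights of the form (2.2), then the supremum is at least $c_mn^{-r_1}$ for all large $n$, where $c_m>0$.*

PROOF. There is $\nu=\nu(m)$ such that a linear combination of $m$ normal densities either vanishes identically or has fewer than $\nu$ zeros. To see this, consider a sum $\sum_{j\le m}P_je^{Q_j}$ with polynomials of degrees $\deg P_j\le d$ and $\deg Q_j\le2$. Divide by $e^{Q_m}$ and differentiate $d+1$ times. The result has the same form, with $m-1$ terms and $2d+1$ in place of $d$. If it vanishes identically, the quotient was a polynomial of degree at most $d$. Otherwise induction and Rolle's theorem apply.

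Take $\Lambda=\sqrt n$, so that $R=n^{-r_1}=1/(n\delta)$. Take $\nu$ copies of the bump of Lemma 4.4 with $z=1$, and divide the remaining mass equally among $\nu$ wide bumps. Place narrow and wide bumps alternately and far apart. By (4.4), we can choose $b$ and the width of the wide bumps, depending on $m$ but not on $n$, so that $f\in\mathcal F$.

Suppose $\mathrm{MISE}(\widehat f_\phi)\le\varepsilon R$, and let $H\le b^2\delta$ be the critical bandwidth of the narrow bumps. By Lemma 4.3(a), $2\Phi_H-1$ is positive somewhere on each of them. This function has the sign of a combination $\sum_j\pm\alpha_jf_j$, so it has fewer than $\nu$ zeros. Hence it has no zero in the convex hull of one of the $\nu$ consecutive pairs of bumps, and $\Phi_H>1/2$ on the wide bump of that pair. Lemma 2.3 then gives
$$\mathrm{MISE}(\widehat f_\phi)\ge\frac c{\nu nH}-\frac Cn\ge c_mR$$
for large $n$. □

## 5. Construction of the pilot – nonparametric estimation

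The weights in Theorem 4.5 depend on $f$. To estimate them we need a preliminary estimator, which need not be a density.

The exponent $2s/(2s+1)$ below is the known minimax exponent (see **[5]**, **[13]**). We obtain it by level-dependent thresholding, in the manner of Delyon and Juditsky **[4]**, followed by hold-out selection. We include the proof because we need the bound on the whole line and without a logarithmic factor.

LEMMA 5.1. *There is an estimator $\widetilde f$, based on the pilot sample and not depending on $s,p,L$, such that*
$$\sup_{f\in\mathcal F}E\|\widetilde f-f\|^2\le Cn^{-2s/(2s+1)}\qquad(n\ge2).$$

PROOF. Splitting the sample affects only the constant, so we may assume that we have two independent samples of size $n$.

Let $\omega_{jk}$ be the orthonormal Daubechies wavelets with two vanishing moments **[3]**. The wavelet and the scaling function are bounded and supported in $[0,3]$. The coefficients $\gamma_{jk}=\int f\omega_{jk}$ satisfy $|\gamma_{jk}|\le C2^{-j/2}e\big(f,2^{-j}(k,k+3)\big)$. Hence
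$$\sum_k|\gamma_{jk}|^p\le C2^{-jp(\sigma+1/2)}.\tag{5.1}$$

For each integer $0\le l\le\log_2n$ we construct a candidate $G_l$ from the first sample. It has the empirical scaling coefficients at level $l$. At levels $l\le j\le\log_2n$ it has the empirical wavelet coefficients, soft-thresholded at $\lambda_j=n^{-1/2}2^{(j-l)/3}$. Its higher coefficients are zero.

Fix $l$ with $2^l\le n^{1/(2s+1)}<2^{l+1}$. The scaling coefficients contribute at most $C2^l/n$ to the risk of $G_l$. By (5.1), the levels with $2^j>n$ contribute at most $C/n$.

At the remaining levels, let $\zeta_{jk}$ be the error of the empirical coefficient. If $|\zeta_{jk}|\le\lambda_j$, the error after thresholding is at most $\min\{|\gamma_{jk}|,2\lambda_j\}$. Otherwise it is at most $2|\zeta_{jk}|$. Its square is therefore at most
$$|\gamma_{jk}|^p(2\lambda_j)^{2-p}+4\zeta_{jk}^6\lambda_j^{-4}.$$
Put $v_{jk}=\int\omega_{jk}^2f$. Then $v_{jk}\le C$, $\sum_kv_{jk}\le C2^j$ and $|\omega_{jk}|\le C\sqrt n$. Rosenthal's inequality gives
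$$E\zeta_{jk}^6\le C\Big(n^{-3}v_{jk}^3+n^{-5}\int\omega_{jk}^6f\Big)\le Cn^{-3}v_{jk}.$$
Thus level $j$ contributes at most
$$C\lambda_j^{2-p}2^{-jp(\sigma+1/2)}+C2^jn^{-3}\lambda_j^{-4}\le C\frac{2^l}n\big(2^{-(j-l)/6}+2^{-(j-l)/3}\big).$$
Summing, we get $E\|G_l-f\|^2\le Cn^{-2s/(2s+1)}$.

Let $P_n$ be the empirical measure of the second sample, and $P$ the law with density $f$. Let $\widetilde f$ be the first candidate minimizing $\|G\|^2-2P_nG$. Put
$$Z=\max_{l'}\frac{|(P_n-P)(G_{l'}-G_l)|}{\|G_{l'}-G_l\|},\qquad 0/0=0.$$
Then $EZ^2\le(1+\log_2n)\sup f/n$, and
$$\|\widetilde f-f\|^2-\|G_l-f\|^2\le2Z\|\widetilde f-G_l\|\le2Z\big(\|\widetilde f-f\|+\|G_l-f\|\big).$$
Hence $\|\widetilde f-f\|\le\|G_l-f\|+2Z$, and the lemma follows. □

THEOREM 5.2. *Let $K$ satisfy (2.1). For each $n\ge2$ and $m\ge1$ there is a two-step estimator with $m$ bandwidths, not depending on $s,p,L$, such that for all $1\le p\le2$, $1/p\le s\le\kappa$ and $L>0$,*
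$$\sup_{f\in\mathcal F}E\|\widehat f_\phi-f\|^2\le C\big(n^{-r_m}+n^{-2s/(2s+1)}\big).$$
*Conversely, for $n\ge n_0$, every two-step estimator with $m$ bandwidths satisfies*
$$\sup_{f\in\mathcal F}E\|\widehat f_\phi-f\|^2\ge c\big(n^{-r_m}+n^{-2s/(2s+1)}\big).$$
*The constants $c,C,n_0$ depend only on $K,s,p,L$.*

PROOF. Consider all pairs $(f_0,\mathbf h)$ in which $f_0$ is a bounded density and $A(f_0,\mathbf h)<\infty$. Since $L^2\times\mathbb R$ is separable, we can fix a sequence of pairs for which the points $(f_0,A(f_0,\mathbf h))$ are dense among all such points. To each pair of the sequence attach weights from Theorem 3.4.

Select the first pair for which
$$\|\widetilde f-f_0\|+A(f_0,\mathbf h)$$
exceeds its infimum by less than $n^{-1/2}$. This selection is measurable. For the selected pair and every bounded density $f$,
$$\|f-f_0\|+A(f_0,\mathbf h)\le2\|\widetilde f-f\|+\inf_{\mathbf h'}A(f,\mathbf h')+n^{-1/2}.$$
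Apply Theorem 3.4 conditionally on the pilot sample. The upper bound then follows from (4.7) and Lemma 5.1.

Conditionally on the pilot sample, any two-step estimator has non-random weights and bandwidths. So Theorem 4.5 gives the lower bound $cn^{-r_m}$.

The other term is the standard lower bound for arbitrary estimators based on $2n$ observations. Take a bump $f_*$ of mass $1$, so wide that $V(f_*)\le L/2$ and $f_*$ is bounded away from zero on some interval $[x_0,x_0+1]$. Let $N=\lceil n^{1/(2s+1)}\rceil$, and consider the functions
$$f_*(x)+aN^{-s}\sum_{i=0}^{N-1}t_i\,\beta'\big(N(x-x_0)-i\big),\qquad t_i\in\{0,1\}.$$
For a small constant $a>0$ they are densities in $\mathcal F$, by Lemma 4.2(c). The perturbations have disjoint supports and squared norms of order $N^{-2s-1}$. The $\chi^2$ divergence between two densities differing in one coordinate $t_i$ is at most $C/n$, so it is bounded for samples of size $2n$. By Assouad's lemma (**[16]**, Theorem 2.12), any estimator of $(t_i)$ errs in at least $cN$ coordinates on average, for some $(t_i)$. The maximal risk is therefore at least $cN^{-2s}$. □

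The selection rule above establishes attainability. We do not claim that it is computationally efficient.

REMARK 5.3. For integer $s$, the bound (4.4) and the bound for the last perturbations also hold with $\|f^{(s)}\|_{L^p}$ in place of $V(f)$, by direct differentiation. Hence Theorems 4.5 and 5.2 and Proposition 4.6 hold on every subclass of $\mathcal F$ that contains the smooth densities with $\|f^{(s)}\|_{L^p}\le L$. For $p=1$, one such subclass consists of the densities for which $f^{(s-1)}$ has total variation at most $L$.

COROLLARY 5.4. *Under the assumptions of Theorem 5.2, two-step estimators have the following properties.*

(a) *If $p=2$, one bandwidth attains the minimax rate $n^{-2s/(2s+1)}$.*

(b) *If $p<2$ and $s<\kappa$, a fixed number of bandwidths attains it. The least such number is the least $m$ with $r_m\ge2s/(2s+1)$.*

(c) *If $p<2$ and $s=\kappa$, it is attainable with $m(n)$ bandwidths if and only if*
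$$m(n)\ge\frac{\log\log n}{\log(1/q)}-O(1).$$

(d) *If $\mu_1=0$, the best rates on the densities of total variation at most $L$ are $n^{-1/2}$ for $m=1$, $n^{-7/11}$ for $m=2$, and $n^{-2/3}$ for $m\ge3$.*

PROOF. In (a), $q=0$ and $r_1=2s/(2s+1)$. In (b), (4.3) gives $r_\infty>2s/(2s+1)$. In (c), $r_\infty=2s/(2s+1)$, so by (4.3) the condition is $q^{m(n)}\log n=O(1)$. In (d), $s=p=1$ and $q=3/4$. Hence $r_1=1/2$, $r_2=7/11$ and $r_3=37/53>2/3$. □

## 6. Example

The example in **[10]** uses the Gaussian kernel and a mixture of two Weibull densities with shape parameters $2.9$ and $1.6$. This density behaves like a multiple of $x^{3/5}$ to the right of zero, and $|f''(x)|$ is of order $x^{-7/5}$ there. Thus $f''\notin L^2$, and the assumptions behind (1.2) fail for every choice of weights.

Our results do apply. Split $f$ by a smooth dyadic partition of unity on $(0,\infty)$. The piece supported in $[2^{k-1},2^{k+1}]$ satisfies the assumptions of Lemma 4.2(c) with $\ell=w=2^{k+1}$ and $a=C\min\{2^{3k/5},2^{-k}\}$. Summing over $k\in\mathbb Z$, we find that for each $1\le s<8/5$ the density belongs to $\mathcal F(s,1,L)$ for some $L$. As $s\to8/5$,
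$$q\to\frac9{32},\qquad r_1\to\frac{11}{16}\approx0.688,\qquad r_2\to\frac{451}{584}\approx0.772,\qquad\frac{2s}{2s+1}\to\frac{16}{21}\approx0.762 .$$

With one bandwidth $h\le1$ we have $K_h*f\ge ch^{3/5}$ on $[-h,0]$, where $f$ vanishes. The integrated squared bias is therefore at least $ch^{11/5}$, and for $h>1$ it is bounded away from zero. The integrated variance is at least $c/(nh)-C/n$. So even the best non-random single bandwidth has $\mathrm{MISE}\ge cn^{-11/16}$.

With two bandwidths, the data-driven estimator of Theorem 5.2 has $\mathrm{MISE}=O(n^{-r})$ for every $r<16/21$. For this density the second bandwidth therefore gains a power of $n$.
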